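\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bme}{\mathbf{m}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\fvm}{f_{\mathrm{vM}}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Exact minimax risk and efficiency of product kernels\\ for mixtures of von Mises and normal densities}
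\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax Mean Integrated Squared Error (MISE) for mixtures of von Mises--normal densities is determined asymptotically, constant included. On the cylinder, with any number of components, concentrations at most a fixed $\kappa>0$ and standard deviations at least $\sigma$, it is equivalent to $(\log n)^{3/2}/(3\pi^2\sigma n\log\log n)$. A signed kernel which is not a product attains this value. The best product kernel is worse by the factor $3/2$, even if it is chosen from the data and with knowledge of the density, and no sum of a fixed number of product kernels closes the gap. If the normal components have a common known variance and bounded means, the minimax MISE is smaller by the factor $\sqrt{\log\log n}$ and no nonrandom kernel attains its order. The results are given for arbitrary fixed dimensions and allow the concentration to grow more slowly than any power of $n$. They include the exact constants for normal location mixtures.
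\end{abstract}

\section{Introduction}

Kernel estimation of a density on the sphere $\Omega_q$ goes back to \cite{Hall1987} and \cite{Bai1988}. It was extended to directional-linear data by \cite{GP2013}, who multiply a directional kernel by a linear one and obtain an asymptotic Mean Integrated Squared Error (MISE) of order $n^{-4/(q+5)}$. Following \cite{Marron1992}, they also compute the exact MISE when the target is a mixture of products of von Mises and normal densities. The directional version of that formula was later used for bandwidth selection by \cite{GP2013b}. Two questions arise from these calculations: how small the MISE can be made on such mixtures, and whether anything is lost through the product form, which was adopted there as a convenience.

For linear data, \cite{Watson1963} found the best kernel for a given density, and \cite{Davis1977} showed that the sinc kernel gives almost parametric rates for very smooth targets. Circular flat-top kernels have been studied by \cite{Tsuruta2026}. For normal location mixtures in $\R^p$ the minimax MISE has order $(\log n)^{p/2}/n$. This is due to \cite{Ibragimov2001} and \cite{Kim2014} for $p=1$ and to \cite{Kim2022} in general, with upper and lower constants that do not match. Exact constants are known for classes defined by analyticity or by the decay of the characteristic function (see \cite{Schipper1996} and \cite{Efromovich2008}), but a lower bound for such a class does not apply to the mixtures in it. Mixtures with bounded means have been studied mainly under Hellinger and Kullback--Leibler losses (see \cite{Jia2023}). Product and spherically symmetric kernels of second order are compared in \cite{Wand1995}, where the difference is small in low dimensions.

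This work answers both questions. First, the minimax MISE is obtained with its constant for von Mises--normal mixtures whose concentrations are bounded above and whose variances are bounded below. Second, a faster rate, again with its constant, is found for a common known variance and bounded means. These results seem to be new also for normal mixtures alone. Third, the smallest MISE attainable with a sum of $m$ product kernels is determined for each fixed $m$. For a fixed bound on the concentrations, the efficiency of the best product kernel is $2/3$ for circular-linear data and $8/15$ for spherical-linear data. The lower bound behind these values holds at individual mixtures, such as the directional-linear example of \cite{GP2013}, and for every data-driven choice of bandwidths and kernels.

Section \ref{sec:back} introduces the mixtures and the estimators. The minimax results are stated in Section \ref{sec:main}, and product kernels are treated in Section \ref{sec:prod}. Section \ref{sec:concl} contains some final comments. Technical lemmas and all the proofs are collected in the Appendix.

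\section{Background on mixtures and kernel estimators}
\label{sec:back}

Let $(\bX_1,\bZ_1),\ldots,(\bX_n,\bZ_n)$ be a random sample from a density $f$ on $\Omega_q\times\R^p$, where $\Omega_q$ is the unit sphere of $\R^{q+1}$ and $\omega_q$ is its area. The directional-linear case is $q\geq1$, $p=1$. The values $q=0$ or $p=0$, but not both, are allowed and mean that the corresponding component is absent. All the factors that refer to it, including $\omega_q$, are then replaced by $1$.

The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm. An estimator $\tilde f$ is any measurable function of the sample with values in $L^2$. For a class $\mathcal C$ of densities,
\[
\MISE_f[\tilde f]=\E_f\|\tilde f-f\|^2,\qquad R_n[\mathcal C]=\inf_{\tilde f}\sup_{f\in\mathcal C}\MISE_f[\tilde f].
\]
The notation $a_n\sim b_n$ means $a_n/b_n\to1$, and $C$ denotes constants that do not depend on $n$.

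\subsection{Mixtures of von Mises and normal densities}

Let $\fvm(\bx;\bmu,\kappa)\propto e^{\kappa\bx^T\bmu}$ be the von Mises density and let $\phi_\sigma$ be the density of $\mathcal N(\mathbf 0,\sigma^2\mathbf I_p)$, with $\phi=\phi_1$. The mixtures under study are
\begin{align}
f(\bx,\bz)=\sum_{l=1}^r\varpi_l\,\fvm(\bx;\bmu_l,\kappa_l)\,\phi_{\sigma_l}(\bz-\bme_l),\qquad \varpi_l>0,\quad\sum_{l=1}^r\varpi_l=1.\label{mix}
\end{align}
The class $\M(\kappa,\sigma)$ contains all such densities, for any $r$, with $\kappa_l\leq\kappa$ and $\sigma_l\geq\sigma$. Its subclass $\M_M(\kappa,\sigma)$ is defined by $\sigma_l=\sigma$ and $|\bme_l|\leq M$.

\subsection{Kernel estimators in the frequency domain}

Let $S_{j,1},\ldots,S_{j,d_j}$ be a real orthonormal basis of the spherical harmonics of degree $j$. Recall that $\sum_kS_{j,k}^2=d_j/\omega_q$ and that $\sum_{j\leq J}d_j\sim2J^q/q!$ as $J\to\infty$. In particular, $\bs_j(\bx)=(\omega_q/d_j)^{1/2}(S_{j,k}(\bx))_k$ is a unit vector. The transform of $f$ and its empirical version are
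\[
\varphi(j,\bt)=\int\bs_j(\bx)e^{\mathrm i\bt^T\bz}f(\bx,\bz)\,d\bx\,d\bz,\qquad
\varphi_n(j,\bt)=\frac1n\sum_{i=1}^n\bs_j(\bX_i)e^{\mathrm i\bt^T\bZ_i}.
\]
Plancherel's identity reads $\|f\|^2=\int|\varphi|^2d\nu$, where $\nu=\nu_1\otimes\nu_2$, $\nu_1\{j\}=d_j/\omega_q$ and $\nu_2(d\bt)=(2\pi)^{-p}d\bt$.

A \emph{kernel estimator} is
\begin{align}
\hat f_H(\bx,\bz)=\frac1n\sum_{i=1}^nH(\bx^T\bX_i,\bz-\bZ_i),\label{kde}
\end{align}
where the summands are square integrable and may take negative values. Bandwidths and normalizing constants are absorbed in $H$, which may change freely with $n$. By the Funk--Hecke formula, the transform of $\hat f_H$ is $\lambda\varphi_n$ for a scalar multiplier $\lambda\in L^2(\nu)$. Hence, for nonrandom $H$,
\begin{align}
\MISE_f[\hat f_H]=\int\Big\{|\lambda-1|^2|\varphi|^2+\frac{|\lambda|^2}{n}\big(1-|\varphi|^2\big)\Big\}\,d\nu.\label{mise}
\end{align}
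The kernel has \emph{rank $m$} if $H(u,\bz)=\sum_{l=1}^mL_l(u)K_l(\bz)$ with square integrable terms, some of which may vanish. Then $\lambda$ is a sum of $m$ products of a function of $j$ and a function of $\bt$. The estimator of \cite{GP2013} has rank one.

A single component of (\ref{mix}) has transform
\begin{align}
a_j(\kappa_l)\,\bs_j(\bmu_l)\,e^{\mathrm i\bt^T\bme_l-\sigma_l^2|\bt|^2/2},\qquad a_j(\kappa)=\mathcal I_{j+\frac{q-1}2}(\kappa)\big/\mathcal I_{\frac{q-1}2}(\kappa),\label{comp}
\end{align}
where $\mathcal I_\mu$ is the modified Bessel function and $a_j(0)$ is defined by continuity.

\section{Main results}
\label{sec:main}

The following conditions are used throughout.

\begin{enumerate}[label=\textbf{M\arabic*}.,ref=\textbf{M\arabic*}]
\item The dimensions $q$ and $p$ and the number $\sigma>0$ are fixed.\label{m1}
\item If $q\geq1$, then $\kappa=\kappa_n$ satisfies $\inf_n\kappa_n>0$, $\log\kappa_n=o(\log n)$ and $\kappa_n/\log n\to\gamma\in[0,\infty]$.\label{m2}
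\end{enumerate}

A fixed $\kappa>0$ satisfies \ref{m2} with $\gamma=0$. Define
\[
\Lambda_\kappa(u)=2\int_0^u\arsinh(s/\kappa)\,ds,\qquad A(j)=\frac{\Lambda_\kappa(j)}{\log n},\qquad B(\bt)=\frac{\sigma^2|\bt|^2}{\log n},
\]
with $A=0$ if $q=0$ and $B=0$ if $p=0$. The squared modulus of (\ref{comp}) for the parameters $(\kappa,\sigma)$ is roughly $n^{-A-B}$, so it exceeds the noise level $1/n$ on the region $\{A+B<1\}$. Let $J_n$ solve $\Lambda_\kappa(J_n)=\log n$. The smallest rectangle around this region is $\{A\leq1,B\leq1\}$, and its $\nu$-measure is equivalent to
\[
V_n=\frac{2J_n^q}{q!\,\omega_q}\times\frac1{\Gamma(\frac p2+1)}\Big(\frac{\log n}{4\pi\sigma^2}\Big)^{p/2},
\]
where the first factor is $1$ if $q=0$. For $q\geq1$ and $s\geq0$, put
\[
F(s)=\begin{cases}s^q,&\gamma=0,\\ \big\{\Lambda_1^{-1}(s/\gamma)/\Lambda_1^{-1}(1/\gamma)\big\}^q,&0<\gamma<\infty,\\ s^{q/2},&\gamma=\infty.\end{cases}
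\]
The limiting share of the rectangle occupied by the region is
\[
e_\infty=\int_0^1F(1-s)\,d(s^{p/2})\quad\text{if }q,p\geq1,\qquad e_\infty=1\quad\text{otherwise.}
\]

\begin{theo}\label{th:1}
Under conditions \ref{m1}--\ref{m2},
\[
R_n[\M(\kappa,\sigma)]\sim e_\infty\frac{V_n}{n}.
\]
This value is attained by the kernel estimator whose multiplier is the indicator of $\{A+B\leq1\}$. The same equivalence holds for the subclass with $\kappa_l=\kappa$ and $\sigma_l=\sigma$ for all $l$.
\end{theo}

For $p=1$, the kernel of Theorem \ref{th:1} is
\[
H(\bx^T\bx',z)=\sum_{j\leq J_n}\sum_{k=1}^{d_j}S_{j,k}(\bx)S_{j,k}(\bx')\,\frac{\sin(z/g_j)}{\pi z},\qquad \frac1{g_j}=\frac{\sqrt{\log n-\Lambda_\kappa(j)}}{\sigma}.
\]
Thus the linear bandwidth $g_j$ increases with the degree of the harmonic. A restriction on the means changes the rate.

\begin{theo}\label{th:2}
Under conditions \ref{m1}--\ref{m2}, if $p\geq1$ and $0<M<\infty$ is fixed, then
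\[
R_n[\M_M(\kappa,\sigma)]\sim e_\infty\frac{V_n}{n\,(\log\log n)^{p/2}}.
\]
\end{theo}

For $q=0$, the two theorems give the minimax MISE for normal location mixtures in $\R^p$ with free and with bounded means, namely
\[
\frac1{n\,\Gamma(\frac p2+1)}\Big(\frac{\log n}{4\pi\sigma^2}\Big)^{p/2}\qquad\text{and}\qquad\frac1{n\,\Gamma(\frac p2+1)}\Big(\frac{\log n}{4\pi\sigma^2\log\log n}\Big)^{p/2}.
\]
The first expression sharpens Theorem 2.1 of \cite{Kim2022}. The second one does not depend on $M$. Likewise, the value of a fixed $\kappa$ does not affect the leading term.

\begin{coro}\label{cor:1}
For fixed $q\geq1$, $p\geq0$ and $\kappa,\sigma>0$,
\[
R_n[\M(\kappa,\sigma)]\sim\frac{2^{1-q}}{\omega_q\,(4\pi\sigma^2)^{p/2}\,\Gamma(q+\frac p2+1)}\;\frac{(\log n)^{q+p/2}}{n\,(\log\log n)^q}.
\]
A single estimator, which uses neither $\kappa$ nor $\sigma$, attains this value on all of these classes.
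\end{coro}

On the cylinder ($q=p=1$) the constant is $1/(3\pi^2\sigma)$.

\section{Efficiency of product kernels}
\label{sec:prod}

For kernel estimators, lower bounds can be proved at individual densities. The next condition describes these densities when $p\geq1$. Its directional parts are omitted if $q=0$.

\begin{enumerate}[label=\textbf{M\arabic*}.,ref=\textbf{M\arabic*},start=3]
\item Either (a) $f=\fvm(\cdot;\bmu,\kappa_n)\phi_\sigma(\cdot-\bme)$ with fixed $\bmu$ and $\bme$, or (b) $f$ is a fixed mixture (\ref{mix}) whose smallest standard deviation, $\sigma$, belongs to only one component, and that component has concentration $\kappa>0$.\label{m3}
\end{enumerate}

The three-component directional-linear mixture used by \cite{GP2013} to compare the exact and the asymptotic MISE satisfies (b). The argument of \cite{Watson1963} gives the following benchmark.

\begin{prop}\label{prop:1}
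Under conditions \ref{m1}--\ref{m3} with $p\geq1$, the infimum of $\MISE_f[\hat f_H]$ over all nonrandom kernels $H$ is equivalent to $e_\infty V_n/n$.
\end{prop}

The class $\M_M(\kappa,\sigma)$ contains densities of type (a). Therefore, on that class, every nonrandom kernel misses the rate of Theorem \ref{th:2} by a factor of order at least $(\log\log n)^{p/2}$.

For kernels of rank $m$, the integral $e_\infty$ has to be replaced by its smallest upper Riemann sum with $m$ terms:
\[
e_m=\min_{0=s_0\leq\cdots\leq s_m=1}\ \sum_{l=1}^mF(1-s_{l-1})\big(s_l^{p/2}-s_{l-1}^{p/2}\big).
\]

\begin{theo}\label{th:3}
Assume \ref{m1}--\ref{m2} with $q,p\geq1$, and fix $m\geq1$.
\begin{enumerate}[label=(\roman*)]
\item There are nonrandom kernels $H$ of rank $m$ such that
\[
\sup_{f\in\M(\kappa,\sigma)}\MISE_f[\hat f_H]\leq(e_m+o(1))V_n/n.
\]
\item Let $f$ satisfy \ref{m3}. For any kernels $H$ of rank $m$, which may depend on $n$, on $f$ and measurably on the sample,
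\[
\MISE_f[\hat f_H]\geq(e_m-o(1))V_n/n.
\]
\end{enumerate}
\end{theo}

Since $e_1=1$, the efficiency of the best product kernel is $e_\infty$. For $p=1$ and $\gamma=0$ it equals $\int_0^1(1-u^2)^q\,du$, which is $2/3$, $8/15$ and $16/35$ for $q=1,2,3$ and tends to zero as $q$ grows. For $\gamma=\infty$ the corresponding values are $\pi/4$, $2/3$ and $3\pi/16$. Part (ii) covers any bandwidth selector, including those based on the bootstrap MISE of \cite{GP2013}.

As $F$ is strictly increasing, $e_m>e_\infty$ for every $m$, so no fixed rank is efficient. The choice $s_l^{p/2}=l/m$ shows that $e_m\leq e_\infty+1/m$. On the cylinder with fixed $\kappa$, for instance, $e_2=23/27$ and $e_\infty=18/27$.

\section{Conclusions}
\label{sec:concl}

For von Mises--normal mixtures with concentrations bounded above and variances bounded below, the polynomial rate of the usual directional-linear estimator can be improved to the value in Theorem \ref{th:1}, and no further in the worst case. Product kernels reach the optimal order but not the optimal constant, whatever rule is used to select them. With a common known variance and bounded means, nonrandom kernels do not reach the optimal order.

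These statements are asymptotic and their leading terms are logarithmic, so they need not be accurate for moderate samples. The minimax lower bounds leave the number of components free. Concentrations growing like a power of $n$, and bounded means combined with unequal variances, have not been treated.

\appendix

\section{Some technical lemmas}

Lemma \ref{lem:1} measures the relevant sets of frequencies. Lemma \ref{lem:2} adapts the van Trees inequality (see \cite{Gill1995}) to mixtures. Lemma \ref{lem:3} records standard local properties of Hermite functions, and Lemma \ref{lem:4} controls the empirical transform. They are proved in Appendix \ref{app:c}.

\begin{lem}\label{lem:1}
Assume \ref{m1}--\ref{m2}, with $q\geq1$ in (i) and (ii).
\begin{enumerate}[label=(\roman*)]
\item $a_j(\kappa')^2\leq n^{-A(j)}$ for all $j$ and $0\leq\kappa'\leq\kappa$. Moreover, $a_j(\kappa)^2=n^{-A(j)+o(1)}$ uniformly in $j\leq J_n$.
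\item $\sqrt{\kappa\log n}\leq J_n\leq\kappa+\log n$. For $s>0$, $\nu_1\{A\leq s\}\sim F(s)\,2J_n^q/(q!\,\omega_q)$, and $\nu_1\{A\leq s\}\leq Cs^qJ_n^q$ for all $s\geq1$.
\item For $s>0$, $\nu\{A+B\leq s\}/V_n\to e(s)$, where $e$ is continuous and $e(1)=e_\infty$. In addition, $\int_{\{A+B>1\}}n^{-A-B}d\nu=o(V_n/n)$.
\end{enumerate}
\end{lem}

Let $\Theta\subseteq\R^p$ be a Borel set. For a finite signed measure $G$ on $\Omega_q\times\Theta$, with total variation $\|G\|_1$, write $f_G=\int\fvm(\cdot;\bmu,\kappa)\phi_\sigma(\cdot-\bme)\,dG(\bmu,\bme)$. Let $\mathcal C_\Theta$ be the class of the $f_G$ such that $G$ is a finitely supported probability.

\begin{lem}\label{lem:2}
Fix $\delta>0$ and let $N=n^{o(1)}$. Let $f_0=f_{G_0}$ for a probability $G_0$. For $1\leq i\leq N$, let $v_i=f_{G_i}$, where $G_i$ has total mass zero, $\|G_i\|_1\leq n^{1/2-\delta}$ and $\int v_i^2/f_0<\infty$. Then, for any $w_1,\ldots,w_N\in L^2$, not all zero,
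\[
R_n[\mathcal C_\Theta]\geq(1-o(1))\,\frac{\big(\sum_i\langle v_i,w_i\rangle\big)^2}{n\sum_{i,l}\langle w_i,w_l\rangle\int v_iv_l/f_0+n^{1-\delta}\sum_i\|w_i\|^2}.
\]
\end{lem}

For multi-indices $\alpha$, with total degree $|\alpha|$, let $h_\alpha$ be the orthonormal Hermite polynomials for the weight $\phi$, so that
\begin{align}
e^{\bme^T\bz-|\bme|^2/2}=\sum_\alpha\frac{\bme^\alpha}{\sqrt{\alpha!}}\,h_\alpha(\bz).\label{gen}
\end{align}
Put $\psi_\alpha=h_\alpha\sqrt\phi$, $\Pi_k(\bz,\bz')=\sum_{|\alpha|\leq k}\psi_\alpha(\bz)\psi_\alpha(\bz')$ for real $k\geq0$, and $b_p=\nu_2\{|\bt|\leq1\}$.

\begin{lem}\label{lem:3}
For $p\geq1$, $\sup_\bz\Pi_k(\bz,\bz)\leq C(1+k)^{p/2}$. For every $\bz'$ and every bounded continuous $u$,
\[
k^{-p/2}\int u(\bz)\Pi_k(\bz,\bz')^2\,d\bz\longrightarrow b_p\,u(\bz')\quad\text{as }k\to\infty.
\]
In particular, $\Pi_k(\bz',\bz')\sim b_pk^{p/2}$.
\end{lem}

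Let $\zeta=\sqrt n(\varphi_n-\varphi)$. For a rectangle $Q=Q_1\times Q_2$ of frequencies $(j,\bt)$, write $\|\zeta\|_Q^2=\int_Q|\zeta|^2d\nu$. This is the squared Hilbert--Schmidt norm of the operator from $L^2(Q_2,\nu_2)$ to a Euclidean space whose row $(j,k)$, $j\in Q_1$, is the $k$-th coordinate of $(d_j/\omega_q)^{1/2}\zeta(j,\cdot)$. The operator norm is denoted by $\|\zeta\|_{Q,\mathrm{op}}$.

\begin{lem}\label{lem:4}
Assume \ref{m1}--\ref{m3} with $q,p\geq1$. Let $Q=\{s_1<A\leq s_2\}\times\{s_3<B\leq s_4\}$ for fixed $0\leq s_1<s_2\leq1$ and $0<s_3<s_4\leq1$, and fix $\epsilon>0$. Then:
\begin{enumerate}[label=(\roman*)]
\item $|\varphi|^2=n^{-A-B+o(1)}$ uniformly on $Q$;
\item $\sup_Q\E|\zeta|^4\leq C$, $\ \sup_Q|\zeta|=o_P(n^\epsilon)$ and $\ \sup_Q\mathbb P\big[\sqrt n|\varphi_n|\leq n^{-\epsilon}\big]\to0$;
\item $\|\zeta\|_Q^2/\nu(Q)\to1$ and $\|\zeta\|^2_{Q,\mathrm{op}}/\nu(Q)\to0$ in probability.
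\end{enumerate}
\end{lem}

\section{Proofs of the main results}

Rescaling $\bz$ multiplies every MISE and $V_n$ by the same factor, so $\sigma=1$ is assumed in the first two proofs.

\begin{proof}[Proof of Theorem \ref{th:1}]
By (\ref{comp}) and Lemma \ref{lem:1}(i), $|\varphi|^2\leq n^{-A-B}$ for every $f\in\M(\kappa,\sigma)$. Hence, if $\lambda$ is the indicator of a set $D\supseteq\{A+B\leq1\}$, then (\ref{mise}) and Lemma \ref{lem:1}(iii) give
\begin{align}
\sup_{f\in\M(\kappa,\sigma)}\MISE_f[\hat f_H]\leq\frac{\nu(D)}n+o\Big(\frac{V_n}n\Big).\label{upper}
\end{align}
The choice $D=\{A+B\leq1\}$ proves the upper bound.

For the lower bound a normal mixing distribution is perturbed, as in \cite{Kim2014}, although with trigonometric functions. Fix $\tau,R>0$ and $0<\delta<1/3$, and put $\varrho=\tau^2/(1+\tau^2)$. Let $G_0$ be the product of the uniform distribution on $\Omega_q$ and $\mathcal N(\mathbf 0,\tau^2\mathbf I_p)$, so that $f_0(\bx,\bz)=\phi_{\sqrt{1+\tau^2}}(\bz)/\omega_q$. Under $G_0$, the conditional law of $\bme$ given $\bz$ is $\mathcal N(\varrho\bz,\varrho\mathbf I_p)$. Therefore
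\begin{align}
\int\phi(\bz-\bme)\,e^{\mathrm i\bt^T\bme/\varrho}\phi_\tau(\bme)\,d\bme=\phi_{\sqrt{1+\tau^2}}(\bz)\,e^{\mathrm i\bt^T\bz-|\bt|^2/(2\varrho)}.\label{post}
\end{align}

The functions $c_\bt(\bz)=(2R)^{-p/2}(\cos\bt^T\bz+\sin\bt^T\bz)$, $\bt\in(\pi/R)\mathbb Z^p$, are orthonormal on $[-R,R]^p$. Let $u_1,\ldots,u_N$ list the products $S_{j,k}c_\bt$ with $A(j)+B(\bt)/\varrho\leq1-3\delta$. They are orthonormal on $I=\Omega_q\times[-R,R]^p$. Since $c_\bt^2+c_{-\bt}^2$ is constant, $\sum_iu_i^2$ is a constant $D_n$, with $N=\omega_q(2R)^pD_n$. Counting lattice points in balls for each $j$ gives
\[
D_n=\varrho^{p/2}\nu\{A+B\leq1-3\delta\}+o(V_n).
\]
In particular, $N=n^{o(1)}$.

By (\ref{post}) and the Funk--Hecke formula, $f_0u_i=f_G$ for
\[
dG=a_j(\kappa)^{-1}e^{|\bt|^2/(2\varrho)}S_{j,k}(\bmu)c_\bt(\bme/\varrho)\,dG_0,\qquad\|G\|_1\leq n^{(1-3\delta)/2+o(1)}.
\]
Put $\bar u_i=\int f_0u_i$, $v_i=f_0(u_i-\bar u_i)$ and $w_i=u_i\mathbf 1_I$. The $\bar u_i$ are Fourier coefficients of the periodization of $f_0$, so $\sum_i\bar u_i^2\leq C$ by Bessel's inequality. Likewise, $\sum_i\langle f_0,w_i\rangle^2\leq C$. Thus Lemma \ref{lem:2} applies for large $n$ with $\Theta=\R^p$, the $w_i$ are orthonormal, and
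\[
\sum_i\langle v_i,w_i\rangle=D_n\int_If_0+O(1),\qquad\sum_i\int\frac{v_i^2}{f_0}\leq\sum_i\int f_0u_i^2=D_n.
\]
It follows that
\[
\liminf_{n\to\infty}\frac{n}{V_n}R_n[\mathcal C_{\R^p}]\geq\Big(\int_If_0\Big)^2\varrho^{p/2}e(1-3\delta).
\]
Letting $R\to\infty$, then $\tau\to\infty$ and $\delta\to0$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Put $\ell_n=\log n/\log\log n$ and $V_n'=V_n/(\log\log n)^{p/2}$. Given $s>0$, let $k_j=(s-A(j))\ell_n$. If $\chi(k)$ is locally bounded and $\chi(k)\sim b_pk^{p/2}$ as $k\to\infty$, then $\chi(k)=b_pk^{p/2}+o(\ell_n^{p/2})$ uniformly in $0\leq k\leq s\ell_n$. Hence
\begin{align}
\sum_{j:A(j)\leq s}\nu_1\{j\}\chi(k_j)=\frac{\nu\{A+B\leq s\}}{(\log\log n)^{p/2}}+o(V_n')\sim e(s)V_n'.\label{count}
\end{align}

\emph{Upper bound.} Fix $\delta>0$ and $\tau\in(2^{-1/2},1)$, and take $s=1+\delta$. Define
\[
W(\bz)=\exp\Big\{-\Big(\frac12-\frac1{4\tau^2}\Big)|\bz|^2\Big\}\leq1,\qquad\psi^\tau_\alpha(\bz)=\tau^{-p/2}\psi_\alpha(\bz/\tau),
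\]
and let $\Pi_k^\tau$ be the analogue of $\Pi_k$ for the $\psi_\alpha^\tau$. Let $P$ denote the orthogonal projection onto the span of the $S_{j,k}\psi^\tau_\alpha$ with $A(j)+|\alpha|/\ell_n\leq s$, and also its integral kernel. Consider the estimator
\[
\tilde f(\bx,\bz)=\frac{W(\bz)}n\sum_{i=1}^n\frac{P\big((\bx,\bz),(\bX_i,\bZ_i)\big)}{W(\bZ_i)},
\]
whose expectation is $W\,P(f/W)$.

The function $\phi(\bz-\bme)/W(\bz)$ is a fixed multiple of $e^{\bme^T\bz-|\bme|^2/2}\psi_0^\tau(\bz)$. By (\ref{gen}), applied to $\tau\bme$ and $\bz/\tau$, its squared coefficients on the $\psi^\tau_\alpha$ with $|\alpha|=l$ add up to at most $CM^{2l}/l!$. Take $\vartheta\in(1/s,1)$. By convexity over the components and Lemma \ref{lem:1}, the integrated squared bias is at most
\begin{align*}
C\!\!\sum_{j,l:\,A(j)+l/\ell_n>s}\!\!\nu_1\{j\}n^{-A(j)}\frac{M^{2l}}{l!}
&\leq Cn^{-\vartheta s}\sum_j\nu_1\{j\}n^{-(1-\vartheta)A(j)}\,e^{M^2(\log n)^\vartheta}\\
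&=n^{-\vartheta s+o(1)}=o(1/n).
\end{align*}
Here each term was multiplied by $n^{\vartheta(A(j)+l/\ell_n-s)}\geq1$, and $n^{1/\ell_n}=\log n$ was used.

By the orthogonality of the harmonics, the integrated variance is at most
\[
\frac1n\sum_{j:A(j)\leq s}\nu_1\{j\}\,\E_f\Xi_{k_j}(\bZ_1),\qquad\Xi_k(\bz')=\frac1{W(\bz')^2}\int W(\bz)^2\Pi_k^\tau(\bz,\bz')^2\,d\bz.
\]
Lemma \ref{lem:3} shows that $\Xi_k\leq C(1+k)^{p/2}/W^2$ and that $k^{-p/2}\Xi_k\to\tau^{-p}b_p$ pointwise. The density of $\bZ_1$ is bounded by $\bar\phi=\sup_{|\bme|\leq M}\phi(\cdot-\bme)$, and $\bar\phi/W^2$ is integrable because $\tau<1$. By dominated convergence, $\int\bar\phi\,|k^{-p/2}\Xi_k-\tau^{-p}b_p|\to0$, so $\sup_f\E_f\Xi_k(\bZ_1)\sim\tau^{-p}b_pk^{p/2}$. Now (\ref{count}) yields
\[
\limsup_{n\to\infty}\frac{n}{V_n'}R_n[\M_M(\kappa,1)]\leq\tau^{-p}e(1+\delta),
\]
and it remains to let $\tau\to1$ and $\delta\to0$.

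\emph{Lower bound.} The perturbations are built by matching moments, a usual device for normal mixtures (see \cite{Wu2020}). Fix $0<\delta<1/3$ and take $s=1-3\delta$. Let $k^*=\lceil3\ell_n\rceil$ and $M'=\min(1,M/\sqrt p)$. The coefficients of the $l$-th Lagrange basis polynomial for the nodes $lM'/k^*$, $0\leq l\leq k^*$, are bounded in modulus by
\[
\frac{2^{k^*}}{(M'/k^*)^{k^*}\,l!\,(k^*-l)!}\leq\Big(\frac{4e}{M'}\Big)^{k^*}=n^{o(1)}.
\]
For an integer $k\leq k^*$, let $\Phi_k$ be the signed measure that gives to each node $\sqrt{k!}$ times the coefficient of degree $k$ of its Lagrange polynomial. Interpolation of monomials shows that $\int u^i\,d\Phi_k(u)=\sqrt{k!}\,\mathbf 1_{\{i=k\}}$ for $0\leq i\leq k^*$.

For $|\alpha|\leq\ell_n$, the product $\Phi_\alpha=\Phi_{\alpha_1}\otimes\cdots\otimes\Phi_{\alpha_p}$ is supported in $\Theta=\{|\bme|\leq M\}$. Since $\alpha!\leq(\log n)^{|\alpha|}$, it satisfies $\|\Phi_\alpha\|_1^2\leq n^{|\alpha|/\ell_n+o(1)}$. By (\ref{gen}) and $k^*!=n^{3+o(1)}$,
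\begin{align}
\int\frac{(\phi*\Phi_\alpha-\phi h_\alpha)^2}{\phi}\leq\|\Phi_\alpha\|_1^2\sum_{l>k^*}\frac{p^l}{l!}\leq n^{-2+o(1)}.\label{rem}
\end{align}

Take $f_0=\phi/\omega_q$, which corresponds to uniform $\bmu$ and $\bme=\mathbf 0$. Let $i$ run over the $n^{o(1)}$ triples $(j,k,\alpha)$ with $A(j)+|\alpha|/\ell_n\leq s$ and $(j,\alpha)\neq(0,0)$, and put
\[
v_i=\omega_q^{-1/2}S_{j,k}\,(\phi*\Phi_\alpha),\qquad w_i=\omega_q^{-1/2}S_{j,k}\,\phi h_\alpha.
\]
Then $v_i=f_{G_i}$ for $dG_i=\omega_q^{-1/2}a_j(\kappa)^{-1}S_{j,k}(\bmu)\,d\bmu\,d\Phi_\alpha(\bme)$. This measure has mass zero and total variation at most $n^{s/2+o(1)}$, so Lemma \ref{lem:2} applies. The functions $w_i/\sqrt{f_0}=S_{j,k}\psi_\alpha$ are orthonormal, and $\|(v_i-w_i)/\sqrt{f_0}\|\leq n^{-1+o(1)}$ by (\ref{rem}). With $D_n=\sum_i\|w_i\|^2$, it follows that
\[
\sum_i\langle v_i,w_i\rangle=D_n+o(1),\qquad\sum_{i,l}\langle w_i,w_l\rangle\int\frac{v_iv_l}{f_0}=D_n+o(1).
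\]
Finally, Lemma \ref{lem:3}, dominated convergence and (\ref{count}) give
\[
D_n=\sum_{j:A(j)\leq s}\nu_1\{j\}\int\phi(\bz)\Pi_{k_j}(\bz,\bz)\,d\bz-O(1)\sim e(1-3\delta)V_n'.
\]
By Lemma \ref{lem:2}, $R_n[\M_M(\kappa,1)]\geq(1-o(1))D_n/n$, and the result follows as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Since $\Lambda_1(u)\sim2u\log u$ as $u\to\infty$, it holds that $J_n\sim\log n/(2\log\log n)$, both for fixed $\kappa$ and for $\kappa=\lceil\log\log n\rceil$. For $\gamma=0$ the Beta integral gives $e_\infty=q!\,\Gamma(\frac p2+1)/\Gamma(q+\frac p2+1)$, and the formula follows from Theorem \ref{th:1}.

Adaptation is obtained by the linear aggregation of \cite{Rigollet2007}. Let $N=\lceil\log\log n\rceil$ and set aside $n'=\lceil n/N\rceil$ observations. From the others, compute the estimators of Theorem \ref{th:1} for the parameters $(N,2^{l/N})$, $|l|\leq N^2$. For large $n$, one of these pairs has $N\geq\kappa$ and $2^{-1/N}\sigma\leq2^{l/N}\leq\sigma$. By scaling, the corresponding estimator has maximal MISE at most $(1+o(1))e_\infty V_n/n$ on $\M(\kappa,\sigma)$.

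Take an orthonormal basis of the span of these $2N^2+1$ estimators, and estimate the coefficients of $f$ in it by sample means over the reserved observations. Conditionally on the first part of the sample, the integrated squared bias is at most the smallest integrated squared error among the candidates. The integrated variance is at most $(2N^2+1)\|f\|_\infty/n'=o(V_n/n)$, uniformly on the class.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
The upper bound follows from Theorem \ref{th:1}. In case (b) it is applied with the largest concentration of the mixture, which leaves $V_n$ asymptotically unchanged.

The minimum over $\lambda$ of the integrand in (\ref{mise}) is $|\varphi|^2(1-|\varphi|^2)/\{1+(n-1)|\varphi|^2\}$. The proof of Lemma \ref{lem:4}(i), which also covers $j=0$ and $q=0$, shows that this is $(1+o(1))/n$ uniformly on $\{B>\delta,\ A+B\leq1-\delta\}$. The $\nu$-measure of this set is at least $(e(1-\delta)-\delta^{p/2}-o(1))V_n$, and $\delta>0$ is arbitrary.
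\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Take $s_0,\ldots,s_m$ attaining $e_m$. The staircase
\[
D=\bigcup_{l=1}^m\{A\leq1-s_{l-1}\}\times\{s_{l-1}<B\leq s_l\}
\]
contains $\{A+B\leq1\}$ up to a null set, and $\nu(D)\sim e_mV_n$. Its indicator is the multiplier of a kernel of rank $m$, so (i) follows from (\ref{upper}).

For (ii), let $\mathcal E=\sqrt n(\lambda\varphi_n-\varphi)$, so that $n\,\MISE_f[\hat f_H]=\E\int|\mathcal E|^2d\nu$. Passing to a subsequence, this quantity may be assumed to be $O(V_n)$. Fix an integer $T\geq10$ and define the cells
\[
Q_{a,b}=\Big\{\frac{a-1}T<A\leq\frac aT\Big\}\times\Big\{\frac{b-1}T<B\leq\frac bT\Big\},\qquad1\leq a,b\leq T.
\]
By Lemma \ref{lem:1}(ii), $\nu(Q_{a,b})/V_n$ tends to the product of an increment of $F$ and an increment of $s^{p/2}$. This positive limit is called the mass of the cell. A cell is \emph{inner} if $b\geq2$ and $a+b\leq T-1$. It is \emph{outer} if $a\leq T-3$, $b\leq T-2$ and $a+b\geq T+3$. By Lemma \ref{lem:4}(i), for large $n$,
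\begin{align}
\sqrt n|\varphi|\geq n^{1/(3T)}\ \text{ on inner cells},\qquad\sqrt n|\varphi|\leq n^{-1/(3T)}\ \text{ on outer cells}.\label{io}
\end{align}

\emph{Step 1: the noise cannot be cancelled on an inner cell $Q$.} Write $\mathcal E=\zeta+\beta+(\lambda-1)\zeta$, where $\beta=\sqrt n(\lambda-1)\varphi$, and let $\eta=n^{-1/(4T)}$. By (\ref{io}) and Lemma \ref{lem:4}(ii), with probability tending to one, $|(\lambda-1)\zeta|\leq\eta|\beta|$ on $Q$. On this event,
\[
\|\mathcal E\|_Q\geq(1-\eta)\|\zeta+\beta\|_Q-\eta\|\zeta\|_Q.
\]
If $f$ has $r$ components, then $\beta$ is an operator of rank at most $(m+1)r$. The Eckart--Young theorem gives $\|\zeta+\beta\|_Q^2\geq\|\zeta\|_Q^2-(m+1)r\|\zeta\|_{Q,\mathrm{op}}^2$. By Lemma \ref{lem:4}(iii),
\begin{align}
\|\mathcal E\|_Q^2\geq(1-o_P(1))\,\nu(Q).\label{cell}
\end{align}

\emph{Step 2: the multiplier at a random frequency.} Draw $U$, independently of the sample, from the normalized restriction of $\nu$ to a cell with $b\geq2$. Then $|\mathcal E(U)|$ and $|\zeta(U)|$ are $O_P(1)$. Since $\sqrt n(\lambda-1)\varphi_n=\mathcal E-\zeta$, Lemma \ref{lem:4}(ii) and (\ref{io}) imply
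\begin{align}
\lambda(U)=O_P(n^\epsilon)\ \text{ for all }\epsilon>0,\qquad\lambda(U)=1+O_P\big(n^{-1/(3T)}\big)\ \text{ if the cell is inner}.\label{lam}
\end{align}

\emph{Step 3: the rank constraint.} Attach to each outer cell $Q_{a,b}$ the interval $[T-a,b]$. Consider $m$ outer cells $Q_{a_l,b_l}$, $1\leq l\leq m$, whose intervals are pairwise disjoint and numbered from left to right. Add $(a_0,b_0)=(1,2)$. Then $Q_{a_l,b_{l'}}$ is inner whenever $l=0$, $l'=0$ or $l>l'$. Indeed, for $l>l'\geq1$ disjointness means that $b_{l'}<T-a_l$.

Draw independent points $U_l=(j_l,\bt_l)$ from these $m+1$ cells as in Step 2. As $\nu$ is a product measure, $(j_l,\bt_{l'})$ is such a draw from $Q_{a_l,b_{l'}}$. The matrix $\big(\lambda(j_l,\bt_{l'})\big)_{0\leq l,l'\leq m}$ has rank at most $m$, so its determinant vanishes. Replace by $1$ the entries with $l=0$, $l'=0$ or $l>l'$. By (\ref{lam}) with $m\epsilon<1/(3T)$, this changes the determinant by $o_P(1)$. After row $0$ is subtracted from the others, the new matrix is upper triangular. Therefore
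\[
\prod_{l=1}^m\big(\lambda(U_l)-1\big)=o_P(1).
\]
Let $\Delta_{a,b}$ be the $\nu$-average of $\min(1,|\lambda-1|)$ over $Q_{a,b}$. Conditioning on the sample and using bounded convergence gives $\E\prod_{l=1}^m\Delta_{a_l,b_l}\to0$.

There are finitely many such families of cells. Hence there is a deterministic sequence $\epsilon_n\to0$ with the following property. Call an outer cell \emph{bad} if $\Delta_{a,b}>\epsilon_n^2$, and \emph{good} otherwise. Then, with probability tending to one, no $m$ bad cells have pairwise disjoint intervals.

\emph{Step 4: good cells.} On a good cell $Q$, Markov's inequality gives $|\lambda|\geq1-\epsilon_n$ outside a set $Q'\subseteq Q$ with $\nu(Q')\leq\epsilon_n\nu(Q)$. By (\ref{io}),
\[
\|\mathcal E\|_Q\geq(1-\epsilon_n)\|\zeta\|_{Q\setminus Q'}-2n^{-1/(3T)}\nu(Q)^{1/2}.
\]
Moreover, $\|\zeta\|_{Q'}^2\leq\{\epsilon_n\nu(Q)\int_Q|\zeta|^4d\nu\}^{1/2}=o_P(\nu(Q))$. By Lemma \ref{lem:4}(iii), the bound (\ref{cell}) holds simultaneously on all good cells.

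\emph{Step 5: inner and good cells almost cover a staircase.} Work on the event at the end of Step 3. Select the smallest right endpoint among the bad intervals, delete the intervals that contain it, and repeat. The intervals that supply the selected points are pairwise disjoint, so at most $m-1$ points are selected. Thus there are integers $0=y_0\leq y_1\leq\cdots\leq y_m=T$ such that every bad interval contains one of them.

The cells with $y_{l-1}<b\leq y_l$ and $a\leq T-y_{l-1}$ for some $l$ have total mass at least $e_m$, by the definition of $e_m$. Such a cell is not bad if $b<y_l$ and $a<T-y_{l-1}$, since then $[T-a,b]\subset(y_{l-1},y_l)$. So it is inner or good unless it lies on one of the $2m+9$ lines
\[
b=y_l,\quad a=T-y_{l-1},\quad b\in\{1,T-1,T\},\quad a\in\{T-2,T-1,T\},\quad a+b\in\{T,T+1,T+2\}.
\]
Each line has mass at most $\varepsilon_T$, the largest increment of $F$ or of $s^{p/2}$ between consecutive multiples of $1/T$ in $[0,1]$. Adding (\ref{cell}) over the inner and good cells gives
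\[
\frac1{V_n}\int|\mathcal E|^2d\nu\geq e_m-(2m+9)\varepsilon_T-o_P(1).
\]
The left-hand side is nonnegative, so the lower limit of its expectation is at least $e_m-(2m+9)\varepsilon_T$. Since $\varepsilon_T\to0$ as $T\to\infty$, part (ii) follows.
\end{proof}

\section{Proofs of the technical lemmas}
\label{app:c}

\begin{proof}[Proof of Lemma \ref{lem:1}]
For $\mu\geq0$ and $x>0$, the bounds of \cite{Amos1974} state that
\[
\frac{x}{\mu+1+\sqrt{x^2+(\mu+1)^2}}\leq\frac{\mathcal I_{\mu+1}(x)}{\mathcal I_\mu(x)}\leq\frac{x}{\mu+\frac12+\sqrt{x^2+(\mu+\frac12)^2}}.
\]
Since $x/(c+\sqrt{x^2+c^2})=e^{-\arsinh(c/x)}$, they imply
\[
\sum_{i=0}^{j-1}\arsinh\frac{i+1/2}\kappa\leq-\log a_j(\kappa)\leq\sum_{i=0}^{j-1}\arsinh\frac{i+q}\kappa.
\]
As $\arsinh$ is increasing and concave on $[0,\infty)$,
\begin{align}
e^{-\Lambda_\kappa(j+q)}\leq a_j(\kappa)^2\leq e^{-\Lambda_\kappa(j)}.\label{amos}
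\end{align}
Next, $\Lambda_\kappa(u)=\kappa\Lambda_1(u/\kappa)$ and $u-1\leq\Lambda_1(u)\leq u^2$, which gives the bounds on $J_n$. For $j\leq J_n$ it follows that $\Lambda_\kappa(j+q)-\Lambda_\kappa(j)\leq2q\arsinh((J_n+q)/\kappa)=O(\log\log n)$. Together with (\ref{amos}) and the fact that $\Lambda_\kappa$ decreases in $\kappa$, this proves (i).

The inequality $A(j)\leq s$ is equivalent to $j\leq J_n(s)=\kappa\Lambda_1^{-1}(s\log n/\kappa)$. Since $\Lambda_1(u)\sim u^2$ at zero and $\Lambda_1(u)\sim2u\log u$ at infinity, $(J_n(s)/J_n)^q\to F(s)$ for each value of $\gamma$. Concavity of $\Lambda_1^{-1}$ gives $J_n(s)\leq sJ_n$ for $s\geq1$. As $J_n\to\infty$, (ii) follows.

For $q,p\geq1$, integrating (ii) over $\bt$ gives $e(s)=\int_0^sF(s-b)\,d(b^{p/2})$. If $q=0$ then $e(s)=s^{p/2}$, and if $p=0$ then $e(s)=F(s)$. Finally,
\[
\frac n{V_n}\int_{\{A+B>1\}}n^{-A-B}d\nu=\int_0^\infty e^{-u}\,\frac{\nu\{1<A+B\leq1+u/\log n\}}{V_n}\,du.
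\]
The fraction is at most $C(1+u)^{q+p/2}$ and tends to zero by the continuity of $e$. Dominated convergence proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:2}]
Put $\rho=\pi n^{-(1-\delta)/2}$ and $\eta=\rho\sum_i\|G_i\|_1\leq\pi Nn^{-\delta/2}\to0$. For $\theta\in[-\rho,\rho]^N$ and large $n$,
\[
G_\theta=(1-\eta)G_0+\sum_{i=1}^N\big(\rho|G_i|+\theta_iG_i\big)
\]
is a probability. Its mixture density $f_\theta$ satisfies $f_\theta\geq(1-\eta)f_0$ and $\partial f_\theta/\partial\theta_i=v_i$.

Give the $\theta_i$ independent priors with density $\rho^{-1}\cos^2(\pi\theta_i/(2\rho))$, whose Fisher information is $\pi^2/\rho^2=n^{1-\delta}$. Let $Y_i$ be the derivative in $\theta_i$ of the logarithm of the joint density of $\theta$ and the sample. If $\tilde f$ has finite Bayes risk, integration by parts gives
\[
\E\Big\langle\tilde f-f_\theta,\sum_iY_iw_i\Big\rangle=\sum_i\langle v_i,w_i\rangle.
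\]
In addition, $\E[Y_iY_l]=n\,\E\int v_iv_l/f_\theta+n^{1-\delta}\mathbf 1_{\{i=l\}}$. In the positive semidefinite order, the matrix $(\int v_iv_l/f_\theta)$ is at most $(1-\eta)^{-1}(\int v_iv_l/f_0)$. By the Cauchy--Schwarz inequality, the Bayes risk is at least $1-\eta$ times the fraction in the statement.

It remains to pass to finite mixtures. The mixture defined by $r$ independent draws from $G_\theta$ has expected squared distance $O(1/r)$ from $f_\theta$, for fixed $n$. Hence there are $f^{(r)}\in\mathcal C_\Theta$ that converge to $f_\theta$ in $L^2$ and, along a subsequence, almost everywhere. By Fatou's lemma, $\MISE_{f_\theta}[\tilde f]\leq\sup_{f\in\mathcal C_\Theta}\MISE_f[\tilde f]$ for every $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:3}]
For $0<\rho<1$, Mehler's formula is
\[
\sum_\alpha\rho^{|\alpha|}\psi_\alpha(\bz)\psi_\alpha(\bz')=\frac1{\{2\pi(1-\rho^2)\}^{p/2}}\exp\Big\{-\frac{1+\rho}{8(1-\rho)}|\bz-\bz'|^2-\frac{1-\rho}{8(1+\rho)}|\bz+\bz'|^2\Big\}.
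\]
The choice $\rho=e^{-1/(1+k)}$, $\bz=\bz'$ gives the uniform bound.

Now fix $\bz'$ and $\bxi$, and let $\bz=\bz'+\bxi/\sqrt k$. Consider the two positive measures on $[0,\infty)$ that, for each $\alpha$, put mass $k^{-p/2}(\psi_\alpha(\bz)\pm\psi_\alpha(\bz'))^2$ at $|\alpha|/k$. By Mehler's formula, their Laplace transforms at $s>0$ converge to
\[
2(4\pi s)^{-p/2}\big(1\pm e^{-|\bxi|^2/(4s)}\big)=2\int e^{-s|\bt|^2}(1\pm\cos\bt^T\bxi)\,\nu_2(d\bt).
\]
The extended continuity theorem \citep[Section XIII.1]{Feller1971} gives the convergence of their masses on $[0,1]$. Taking the difference,
\[
k^{-p/2}\Pi_k(\bz'+\bxi/\sqrt k,\bz')\longrightarrow\Psi(\bxi)=\int_{|\bt|\leq1}\cos(\bt^T\bxi)\,\nu_2(d\bt).
\]
The integral over $\bxi$ of the square of the left-hand side is $k^{-p/2}\Pi_k(\bz',\bz')$, which tends to $\Psi(\mathbf 0)=b_p=\int\Psi^2$. By Scheff\'e's lemma the squares converge in $L^1$, and the claim follows by a change of variables.
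\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:4}]
In case (a), part (i) follows from (\ref{comp}) and Lemma \ref{lem:1}(i). In case (b), $J_n=o(\log n)$ and $|\Lambda_{\kappa'}(j)-\Lambda_\kappa(j)|\leq2j|\log(\kappa'/\kappa)|$, where $\kappa'$ is the largest concentration of the mixture. By (\ref{amos}), every component then has $a_j(\kappa_l)^2\leq n^{-A(j)+o(1)}$ for $j\leq J_n$. Since $B$ is bounded away from zero, the components with $\sigma_l>\sigma$ are smaller than the remaining one by a power of $n$. This proves (i). In particular, $\sup_Q|\varphi|\to0$.

At each frequency, $\sqrt n\zeta$ is a sum of independent centred vectors of norm at most $2$, so $\E|\zeta|^4\leq C$. On a unit cube of $\R^p$, Sobolev's inequality bounds $\sup|\zeta(j,\cdot)|^2$ by $C\sum_{|\alpha|\leq p}\int|\partial^\alpha\zeta(j,\cdot)|^2$, which has expectation at most $C\,\E(1+|\bZ_1|)^{2p}$. Only $n^{o(1)}$ pairs of a degree and a cube are needed to cover $Q$, so $\E\sup_Q|\zeta|^2\leq n^{o(1)}$.

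For the last claim in (ii), the unit vector $\bs_j(\bX_1)e^{\mathrm i\bt^T\bZ_1}$ has $2d_j=n^{o(1)}$ real coordinates and total variance $1-|\varphi|^2\to1$. So one coordinate has variance at least $n^{-o(1)}$. The Berry--Esseen theorem for this coordinate bounds the probability by $n^{-\epsilon+o(1)}+n^{-1/2+o(1)}$.

For (iii), let $N_1=\nu_1(Q_1)$ and $N_2=\nu_2(Q_2)$, which have orders $J_n^q$ and $(\log n)^{p/2}$. Let $f_\bX$ and $f_\bZ$ be the marginal densities. Then $\|f_\bZ\|_\infty=O(1)$, while $\|f\|_\infty$ and $\|f_\bX\|_\infty$ are $O(\kappa^{q/2})=o(N_1)$ by Lemma \ref{lem:1}(ii).

As an operator, $\zeta=n^{-1/2}\sum_i\Upsilon_i$, where $\Upsilon_i$ is the centred tensor product of the vector $(S_{j,k}(\bX_i))_{j\in Q_1,k}$ and the function $e^{\mathrm i\bt^T\bZ_i}$. These two factors have squared norms $N_1$ and $N_2$. Thus $\|\Upsilon_i\|_Q^2\leq4\nu(Q)$ and $\E\|\Upsilon_i\|_Q^2=\int_Q(1-|\varphi|^2)\,d\nu\sim\nu(Q)$. By Plancherel's identity, the covariance operator of $\Upsilon_1$ has norm at most $\|f\|_\infty$, so $\E|\langle\Upsilon_1,\Upsilon_2\rangle|^2\leq\|f\|_\infty\nu(Q)$. Therefore
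\[
\mathbb V\mathrm{ar}\big[\|\zeta\|_Q^2\big]\leq16\nu(Q)^2/n+2\|f\|_\infty\nu(Q)=o(\nu(Q)^2),
\]
which proves the first claim.

Similarly, $\E[\Upsilon_1\Upsilon_1^*]$ and $\E[\Upsilon_1^*\Upsilon_1]$ have traces at most $\nu(Q)$ and norms at most $N_2\|f_\bX\|_\infty$ and $N_1\|f_\bZ\|_\infty$, respectively. In the expansion of $\E\tr[(\zeta\zeta^*)^2]$, only the terms with four equal indices and the three pairings remain. The crossing pairing satisfies
\[
\big|\E\tr[(\Upsilon_1\Upsilon_2^*)^2]\big|\leq\E\tr[\Upsilon_1\Upsilon_2^*\Upsilon_2\Upsilon_1^*]=\tr\big[(\E\Upsilon_1^*\Upsilon_1)^2\big].
\]
Consequently,
\[
\E\|\zeta\|_{Q,\mathrm{op}}^4\leq\E\tr[(\zeta\zeta^*)^2]\leq\nu(Q)^2\Big(\frac{16}n+\frac{\|f_\bX\|_\infty}{N_1}+\frac{2\|f_\bZ\|_\infty}{N_2}\Big)=o(\nu(Q)^2).\qedhere
\]
\end{proof}

\end{document}
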